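# Stochastic continuation with censored communication: stretched-exponential convergence on move graphs with a large matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic continuation (SC) is simulated annealing with temperature-dependent energy and communication. On a finite state space, the known guarantees bound its failure probability after $N$ steps by a power of $1/N$, with an exponent no better than that of standard annealing.

We show that switching the available moves on and off with the temperature lowers the failure probability to at most $\exp(-N^{1/2-o(1)})$, for every target energy and every continuation scheme converging to it. We require that the move graph is not a cycle and that its matching number exceeds the order of its longest isthmus by at least three. Neither the switching rule nor the cooling depends on the energy, but the resulting communication has no zero-temperature limit. Unless the graph is complete, no energy-independent choice of temperatures and proposals on it improves the power $1/2$ in the worst case.

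## 1. Introduction

Let $U$ be a non-constant real function on a finite set $E$, with minimum $U_{\inf}$ and set of ground states $E_{\inf}(U)$. We look for a ground state with a Markov chain $(X_n)$ on $E$. The moves at our disposal are the edges of a connected undirected graph $G$ on $E$, and $\Delta$ denotes the set of ordered pairs of adjacent states. Performance at the horizon $N$ is measured by

$$M(N)=\sup_{x\in E}P\big(X_N\notin E_{\inf}(U)\mid X_0=x\big).$$

Simulated annealing (SA) proposes moves with a fixed matrix and accepts them by the Metropolis rule at decreasing temperatures. Hajek (1988) characterized the cooling schedules for which it converges. Catoni (1992) showed that the best decay of $M(N)$ is $N^{-1/D_U+o(1)}$, where

$$D_U=\max_{x\notin E_{\inf}(U)}\frac{h_U(x)}{U(x)-U_{\inf}}$$

is the difficulty of the landscape. Here the depth $h_U(x)$ is the least $h$ such that a path of $G$ joins $x$ to a ground state within $\{U\le U(x)+h\}$. Trouvé (1996) extended this result to generalized SA, and Cot and Catoni (1998) reached the optimal exponent with a schedule that does not depend on the landscape.

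Stochastic continuation (SC) lets the energy $U_\tau$ and the proposal matrix $q_\tau$ vary with the temperature $\tau$, with $U_\tau\to U$ as $\tau\to0$. Robini and Reissman (2011) make the following assumptions, the first of which is part of their definition of SC:

- **(A0)** $q_\tau$ has a limit $q$ as $\tau\to0$;
- **(A1)** $q$ is irreducible;
- **(A2)** if $q(x,y)=0$, then $q_\tau(x,y)^\tau\to 1_{\{x=y\}}$;
- **(A3)** the off-diagonal support of $q$ is symmetric.

This support is then the set $\Delta$. Their main theorem provides, for each $\varepsilon>0$, piecewise-constant exponential cooling sequences such that

$$\liminf_{N\to\infty}-\frac{\ln M(N)}{\ln N}\ \ge\ \frac1{(1+\varepsilon)D_U};\tag{1}$$

see also Robini and Reissman (2013). Thus temperature-dependent communication costs almost nothing. The bound does not say whether anything can be gained from it.

We show that it can make the convergence faster than any power of $1/N$, without new moves and without information on $U$. It is enough to *censor* the given communication, that is, to forbid certain moves at certain temperatures. Our main result, Theorem 2, gives

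$$M(N)\le\exp\big(-N^{1/2-o(1)}\big)$$

for the censored version of any SC process satisfying (A0)–(A3), under a strictly decreasing, nearly exponential cooling that depends only on $G$ and $N$. The graph must satisfy a condition (C), which holds for every 2-connected graph that has three disjoint edges and is not a cycle. The censored process itself violates (A0). As in (1), the output is the last state of a chain on $E$, and no record of visited states is kept.

Section 2 defines censoring, Section 3 gathers the graph theory, and Section 4 proves the main result. Section 5 shows that, for energy-independent algorithms on non-complete graphs, the power $1/2$ is optimal and (A0)–(A3) force a polynomial worst-case rate. It also shows that the main result fails on paths. Section 6 treats uncensored SC on any connected graph, where we remove $\varepsilon$ from (1) and weaken (A0)–(A3).

## 2. Definitions and basic ideas

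A *continuation scheme* for $U$ is a family $(U_\tau)_{\tau>0}$ of functions converging pointwise to $U$ as $\tau\to0$. A *communication scheme* is any family $(q_\tau)_{\tau>0}$ of Markov matrices on $E$. Together they define the Markov matrices

$$Q_\tau(x,y)=q_\tau(x,y)\exp\big(-\tau^{-1}(U_\tau(y)-U_\tau(x))^+\big),\qquad y\ne x.$$

We write $\mathrm{SC}(E,(U_\tau),(q_\tau),(\tau_n))$ for the chain whose $n$th transition matrix is $Q_{\tau_n}$. The main result needs only one assumption on the communication, which follows from (A0)–(A3):

- **(B1)** $\liminf_{\tau\to0}q_\tau(x,y)>0$ for all $(x,y)\in\Delta$.

Enumerate $\Delta\cup\{\varnothing\}$ as $e_0,\dots,e_{p-1}$, and put

$$e(\tau)=e_j,\qquad j=\lfloor\exp\exp(1/\tau)\rfloor \bmod p.$$

We call $e(\tau)$ the *open* move at temperature $\tau$; the value $\varnothing$ means that all moves are closed. The *censored scheme* is

$$\tilde q_\tau(x,y)=q_\tau(x,y)\,1_{\{(x,y)=e(\tau)\}},\qquad y\neq x,$$

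with the remaining mass on the diagonal. It does not depend on the horizon. We borrow the word "censoring" from Peres and Winkler (2013).

The open move changes so quickly that a tiny perturbation of exponential cooling can select any sequence of moves. Throughout the paper,

$$\lambda=\lceil\ln\ln N\rceil,\qquad b_n=N^{2n/N}\quad(1\le n\le N).$$

**Proposition 1.** *Let $N$ be large, and prescribe an element of $\Delta\cup\{\varnothing\}$ for each $n$ with $b_n\ge\lambda^3$. There is a strictly decreasing sequence $(\tau_n)_{1\le n\le N}$ such that*

$$b_n\le 1/\tau_n\le b_n+N^{-2}\tag{2}$$

*and $e(\tau_n)$ is the prescribed element whenever $b_n\ge\lambda^3$. Moreover, the window $W=\{n:\lambda^3\le b_n\le\lambda^3+\frac12\}$ contains at least $N/(\ln N)^2$ steps.*

**Proof.** For $t\ge\lambda^3$, the derivative of $\exp\exp t$ is at least $N^3$. If $b_n\ge\lambda^3$, this function therefore increases by at least $N\ge p$ on the interval (2), and its integer part takes every value modulo $p$ there. The intervals (2) are disjoint because $b_{n+1}-b_n\ge 2N^{-1}\ln N$. Finally, $|W|\ge N\ln(1+\frac1{2\lambda^3})/(2\ln N)-1$, and $\lambda^3=o(\ln N)$. ∎

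Our task is thus to write down a deterministic list of moves that works for all energies. Opening a move for a long time transports the chain reliably. Opening it for a calibrated time compares an energy difference with a threshold, but with an error probability far too large for our purpose. These comparisons must be repeated, and their outcomes can only be stored in the position of the chain.

That a clock and a finite memory suffice to drive a testing error to zero is due to Cover (1969). Koplowitz (1975) showed that $m$ hypotheses require $m+1$ memory states. Our memory has as many states as there are possible answers, and it can only be updated along $G$. We obtain spare states from a matching: the two ends of a matched edge count as one answer, since a final quench can choose between them.

## 3. Pebble motion on the move graph

Let $\nu$ be the largest number of pairwise disjoint edges of $G$. An *isthmus of order $k\ge1$* is a path on $k$ vertices whose vertices are cut vertices of $G$, whose edges are bridges, and whose interior vertices have degree two. Let $\ell$ be the largest order of an isthmus, with $\ell=0$ if there is none. Our condition on the graph is

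- **(C)** $G$ is not a cycle and $\nu\ge\ell+3$.

For 2-connected graphs $\ell=0$, so (C) covers hypercubes of dimension at least three, grids of size at least $2\times3$, and transposition graphs on at least three symbols. It also covers every connected graph with five disjoint edges and no vertex of degree two.

Place labelled pebbles on distinct vertices. A *pebble move* takes one pebble to an adjacent vacant vertex. We use the following known result; see also Fujita et al. (2012) for the formulation in terms of isthmuses.

**Theorem 1** (Kornhauser et al., 1984). *Let $G$ be connected and not a cycle. If $k\ge2$ vertices are vacant and $G$ has no isthmus of order $k$, then any arrangement of the pebbles can be reached from any other by pebble moves.*

We also need room to work around an edge. Let a move $(u,v)\in\Delta$ act on $E$ by sending $u$ to $v$ and fixing the other states.

**Proposition 2.** *Under (C), $G$ has a connected spanning subgraph $G'$ with the following property. For each ordered pair $(x,y)$ adjacent in $G'$, there are a set $F\ni x,y$, connected in $G$ and with $|F|\le\nu$, and vertices $s\in F\setminus\{x,y\}$ and $w\notin F$, such that*

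1. *some sequence of moves within $F$ sends $x,y,s$ to $x,s,s$, respectively;*
2. *some simple path from $x$ to $w$ has all its vertices but the last in $F\setminus\{s\}$.*

**Proof.** Since $\nu\ge3$, we have $|E|\ge6$. The graph is not a path, for a path has $\ell=|E|-2$. Obtain $G'$ by deleting each edge whose ends have degree two and a common neighbour. That neighbour has degree at least three, so its edges are kept and $G'$ is connected.

Let $x,y$ be adjacent in $G'$. If neither is a leaf of $G$, we can choose distinct neighbours $w\ne y$ of $x$ and $s\ne x$ of $y$. Take $F=\{x,y,s\}$, the move $(y,s)$, and the path $x,w$.

Otherwise write $\{x,y\}=\{v_0,v_1\}$ with $v_0$ a leaf. Follow the path $v_0,v_1,\dots,v_k$ to the first vertex $v_k$ of degree at least three. Then $v_1,\dots,v_k$ is an isthmus, so $k\le\ell$. Choose two neighbours $s,s'\ne v_{k-1}$ of $v_k$ and set $F=\{v_0,\dots,v_k,s,s'\}$.

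As $|F|\le\ell+3\le\nu<|E|$, some $w\notin F$ is adjacent to $v_k$, $s$ or $s'$. After exchanging $s$ and $s'$ if necessary, $w$ is adjacent to $v_k$ or $s'$, which gives property 2. For property 1, if $y=v_1$, use the moves along the path from $v_1$ to $s$. If $y=v_0$, use successively the paths from $v_1$ to $s'$, from $v_0$ to $s$, and from $s'$ to $v_1$. All these paths are taken in the tree formed by $v_0,\dots,v_k$ and the edges $v_ks$, $v_ks'$. ∎

## 4. Finite-time convergence of censored stochastic continuation

Assume (B1) and (C). There are constants $\kappa,R>0$ such that, for small $\tau$ and all $(x,y)\in\Delta$,

$$q_\tau(x,y)\ge\kappa,\qquad |U_\tau(y)-U_\tau(x)|\le R.$$

Let $\gamma$ be the smallest positive value of $U-U_{\inf}$, and put $\delta=\gamma/(2|E|)$. These four constants enter the analysis only. The construction uses

$$T=\lceil e^{\lambda^4}\rceil,\qquad L=\lfloor\sqrt N\,e^{-\lambda^4}\rfloor,\qquad \Gamma=\{j/\lambda:\ j\in\mathbb Z,\ 1\le|j|\le\lambda^2\}.$$

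A *push* along $(x,y)\in\Delta$ opens this move for $T$ consecutive steps, and a *long push* opens it for $LT$ steps. Either one *fails* if the chain is at $x$ both before and after it. To *gather* a connected set at one of its vertices, take a spanning tree rooted there and push every other vertex to its parent, deepest vertices first.

A *claim* is a triple $(x,y,c)$ with $x,y$ adjacent in $G'$ and $c\in\Gamma$. It is *true* if $U(y)-U(x)\le c-\delta$ and *false* if $U(y)-U(x)\ge c+\delta$; it may be neither. Its *probe* lasts $\lceil e^{\lambda^3|c|}\rceil\le T$ steps. If $c>0$, the probe opens $(x,y)$ and its entrance is $x$. If $c<0$, it opens $(y,x)$ and its entrance is $y$.

**Proposition 3.** *For large $N$, the following bounds hold, conditionally on the past, for operations performed within $W$.*

1. *A push fails with probability at most $N^{-2}$, and a long push with probability at most $N^{-2L}$.*
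2. *Started at its entrance, the probe of a true claim ends at $y$, and that of a false claim ends at $x$, except with probability at most $e^{-\lambda^2}$.*

**Proof.** Within $W$ we have $\lambda^3\le1/\tau_n\le\lambda^3+1$. A chain at $x$ takes an open move $(x,y)$ with probability at least $\kappa e^{-R(\lambda^3+1)}$ per step. The product of this number with $T$ exceeds $2\ln N$ for large $N$, which gives the first assertion.

The claims $(x,y,c)$ and $(y,x,-c)$ have the same probe, and one is true exactly when the other is false. We may therefore suppose $c>0$. For large $N$, differences of $U_{\tau_n}$ are within $\delta/2$ of those of $U$, and $1/\lambda\le\delta/2$.

If the claim is false, the chain moves during the probe with probability at most

$$2e^{\lambda^3c}\,e^{-\lambda^3(c+\delta/2)}\le e^{-\lambda^2}.$$

If it is true, then $(U_{\tau_n}(y)-U_{\tau_n}(x))^+\le\min\{R,\,c-1/\lambda\}$, because $c\ge1/\lambda$. Each step then moves the chain with probability at least $\kappa e^{-R}e^{-\lambda^3c+\lambda^2}$. So it stays at $x$ with probability at most $\exp(-\kappa e^{-R}e^{\lambda^2})\le e^{-\lambda^2}$. ∎

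We next make one of the two error probabilities very small. Given a claim $(x,y,c)$, take $F,s,w$ from Proposition 2. A *trial* consists of the following operations.

1. Gather $F$ at $x$ with pushes.
2. Repeat $r=\lceil\ln N\rceil$ times: push along $(x,y)$ if $c<0$; run the probe; push along the sequence of Proposition 2(1).
3. Push along the path of Proposition 2(2).

The *test* of the claim consists of $L$ trials, after which $F$ is gathered at $x$ with long pushes. It takes $O(LT\ln N)$ steps. In this section, the constants in $O(\cdot)$ depend only on $G$.

**Proposition 4.** *A test does not move a chain that is outside $F$, and it keeps a chain started in $F$ inside $F\cup\{w\}$. For large $N$, a test performed within $W$ and started in $F$ satisfies*

$$P(\text{it ends at }w)\le N^{-1/2}\quad\text{if the claim is true},$$
$$P(\text{it does not end at }w)\le e^{-L}\quad\text{if the claim is false}.$$

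**Proof.** Every move opened by the test goes from $F$ to $F\cup\{w\}$. This proves the first assertion and shows that $w$ is absorbing.

Consider a trial started anywhere in $F$, and suppose that none of its pushes fails. As long as the probes end at $x$, the chain begins the next probe at its entrance. Once a probe ends at $y$, the chain is taken to $s$, and it finishes the trial there. If all $r$ probes end at $x$, it is taken to $w$.

A trial contains $O(\ln N)$ pushes. By Proposition 3, a trial of a true claim ends at $w$ with probability at most

$$O(N^{-2}\ln N)+e^{-\lambda^2r}\le N^{-1}.$$

A trial of a false claim ends in $F$ with probability at most

$$O(N^{-2}\ln N)+re^{-\lambda^2}\le e^{-1}.$$

Both bounds are uniform over the starting point in $F$. The Markov property gives the bounds $L/N\le N^{-1/2}$ and $e^{-L}$ for $L$ trials. ∎

We can now prove the main result.

**Theorem 2.** *Let $G$ satisfy (C). There are strictly decreasing cooling sequences $(\tau^N_n)_{1\le n\le N}$, depending only on $G$ and $N$ and satisfying (2), with the following property. For every target energy $U$, every continuation scheme for $U$, and every communication scheme satisfying (B1), the algorithms $\mathrm{SC}(E,(U_\tau),(\tilde q_\tau),(\tau^N_n))$ satisfy*

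$$M(N)\le\exp\Big(-\sqrt N\,e^{-2(\ln\ln N)^4}\Big)\tag{3}$$

*for all sufficiently large $N$. In particular, $-\ln M(N)/\ln N\to+\infty$.*

**Proof.** By Proposition 1, it suffices to prescribe the open moves from the beginning of $W$ onwards.

*Labels.* Partition $E$ into $m=|E|-\nu$ cells $C_1,\dots,C_m$, namely the edges of a maximum matching and the remaining singletons. Place $m+1$ pebbles, named $1,\dots,m$ and $*$, on distinct vertices. The pebbles serve for bookkeeping, and their positions will be deterministic.

There are $\nu-1\ge\ell+2$ vacant vertices. By Theorem 1, any rearrangement can be made with $O(1)$ pebble moves. Whenever a pebble is moved from $u$ to $v$, we perform a long push along $(u,v)$. The *label* of the chain is the name of the pebble at its position. A rearrangement preserves the label unless a long push fails.

*Certificates.* Fix a simple path in $G'$ between every two states. For $j<m$, a *$j$-certificate* consists of

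- a state $v\in C_{j+1}\cup\dots\cup C_m$;
- for each $u\in C_j$, numbers $c_1,\dots,c_d\in\Gamma$ with $\sum_i c_i\le0$, where $u=x_0,\dots,x_d=v$ is the fixed path.

Its claims are the triples $(x_{i-1},x_i,c_i)$ along these paths. It has at most $2|E|$ claims, and there are at most $|E|(2\lambda^2)^{2|E|}$ certificates for each $j$. Writing $a_i=U(x_i)-U(x_{i-1})$, we have two facts for large $N$.

(a) If $C_j$ contains no ground state and a later cell does, then some $j$-certificate has only true claims. Indeed, take for $v$ a ground state and choose $c_i\in\Gamma\cap[a_i+\delta,a_i+2\delta]$. Then $\sum_i c_i\le-\gamma+2|E|\delta=0$.

(b) If $C_j$ contains a ground state $u$ and no later cell does, then every $j$-certificate has a false claim. Indeed, $\sum_i(a_i-c_i)\ge\gamma$ along the path from $u$, so some term is at least $\delta$.

*The list of moves.* At the beginning of $W$, gather $E$ at the vertex of pebble 1 with long pushes. Then run phases $j=1,\dots,m-1$. Phase $j$ makes $L$ *attempts* for each $j$-certificate, and an attempt proceeds as follows.

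1. Exchange the names of pebbles $j$ and $*$.
2. For each claim $(x,y,c)$ of the certificate in turn, rearrange the pebbles so that $*$ is at $x$, $j$ is at $w$, and the others are outside $F\cup\{w\}$. Then run the test of the claim.
3. Rearrange the pebbles so that $*$ and $j+1$ are adjacent. Without moving either pebble, perform a long push from the vertex of $*$ to that of $j+1$.

The arrangement in step 2 exists because $|E|-|F|-1\ge m-1$. After the last phase, rearrange the pebbles so that pebble $j$ lies in $C_j$ for every $j$.

There are $O(\lambda^{4|E|}L)$ attempts, so the number of steps used so far is

$$O\big(\lambda^{4|E|}L^2T\ln N\big)=O\big(Ne^{-\lambda^4}\lambda^{4|E|}\ln N\big)=o\big(N/(\ln N)^2\big).$$

Hence these operations fit within $W$.

Close all moves until time $\lceil N/2\rceil$, after which $1/\tau_n\ge N$. Then *quench*: for each two-element cell $C_j=\{u,u'\}$, with pebble $j$ at $u$, open $(u,u')$ for $LT$ steps. This takes $\nu LT=o(N)$ steps. Close all moves for the remaining time. The whole list depends only on $G$ and $N$.

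*Error events.* By Propositions 3 and 4 and the Markov property, each of the following events has probability at most $Ne^{-L}$ for large $N$.

- Some long push within $W$ fails.
- Some test of a false claim starts in its set $F$ and does not end at its vertex $w$.
- For some certificate with only true claims, each of its $L$ attempts contains a test that takes the chain from $F$ to $w$.

For the last event, the bound per certificate is $(2|E|N^{-1/2})^L\le e^{-L}$. Suppose that none of these events occurs.

The label is then 1 at the start of phase 1, and it is never $*$ between attempts. An attempt in phase $j$ preserves every label in $\{1,\dots,m\}\setminus\{j\}$. It changes $j$ into $j+1$ if none of its tests takes the chain from $F$ to $w$, and it preserves $j$ otherwise.

We show by induction on $j\le m$ that, after $j-1$ phases, one of the following holds:

- the label is some $i<j$, and $C_i$ contains a ground state;
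- the label is $j$, and $C_j\cup\dots\cup C_m$ contains a ground state.

This is true for $j=1$, and the first alternative persists. Suppose that the second holds at the start of phase $j$. If $C_j$ contains no ground state, the label becomes $j+1$ by (a). If no later cell contains one, the label stays $j$ by (b). In the remaining case, both outcomes satisfy the assertion.

Taking $j=m$, we find that the chain begins the quench at the pebble of a cell containing a ground state. Only the case of a cell $\{u,u'\}$ with exactly one ground state remains to be considered. If that state is $u$, the chain leaves it with probability at most $Ne^{-N\gamma/2}$. If it is $u'$, the chain fails to reach it with probability at most $(1-\kappa)^{LT}$. Both numbers are at most $e^{-L}$ for large $N$.

Altogether $M(N)\le4Ne^{-L}$. Since $\lambda^4\le\frac32(\ln\ln N)^4$ for large $N$, this implies (3). ∎

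The closed moves need not be suppressed entirely. If their proposal probabilities are multiplied by $\exp(-\exp\exp(1/\tau))$ instead of zero, the probability of using one after the beginning of $W$ is at most $Ne^{-N}$. So (3) also holds for a scheme that has the same possible moves as $q_\tau$ at every temperature.

## 5. Lower bounds on the convergence measure

Suppose that $G$ is not complete, and let $x,z$ be distinct non-adjacent states. Define two energies by

$$U^0(x)=U^1(z)=0,\qquad U^0(z)=U^1(x)=1,\qquad U^0=U^1=2\ \text{ elsewhere},$$

and write $M^0,M^1$ for the corresponding convergence measures. We first show that (3) is out of reach for an energy-independent scheme that satisfies (A0)–(A3).

**Proposition 5.** *Let $(q_\tau)$ satisfy (A0)–(A3), with move graph $G$. There are continuation schemes for $U^0$ and $U^1$ such that, for every $N\ge4$ and every non-increasing cooling sequence used for both,*

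$$M^0(N)+M^1(N)\ge N^{-3|E|}/(16|E|).$$

**Proof.** Write $t=e^{-1/\tau}$. Choose $\tau^*$ so that, for $\tau\le\tau^*$, we have $q_\tau(u,v)\ge t$ whenever $u=v$ or $(u,v)\in\Delta$, and also $q_\tau(x,z),q_\tau(z,x)\le t$. Put $U^i_\tau=U^i$ for $\tau\le\tau^*$ and $U^i_\tau=0$ otherwise.

Start both chains from the same state. Split time into three consecutive, possibly empty periods: the steps with $\tau>\tau^*$, the further steps with $t\ge1/N$, and the rest. The two laws agree after the first period.

After the second period, some state has probability at least $N^{-3|E|}/|E|$ under both laws. If this period has fewer than $|E|$ steps, consider staying at a state that was most likely at its beginning. Otherwise, use its last $|E|$ steps to walk to $x$ and wait there. Each of the steps involved has probability at least $N^{-3}$.

In the third period, both transition matrices dominate $1-2/N$ times the matrix obtained from $q_\tau$ by making $x$ and $z$ absorbing. As $(1-2/N)^N\ge1/16$, the two final laws dominate a common measure of mass $N^{-3|E|}/(16|E|)$. No state is a ground state of both energies, and the bound follows. ∎

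The next theorem shows that the power $1/2$ is optimal. Its counting step is the argument of Wang (2024) for approximate counting by branching programs of small width, which we reproduce in the form needed here.

**Theorem 3.** *Let $N\ge2$. Let $\tau_1,\dots,\tau_N>0$ be arbitrary, and let $q_1,\dots,q_N$ be Markov matrices with $q_n(x,z)=q_n(z,x)=0$. The chains that use $q_n$ and $\tau_n$ at step $n$, with the fixed energies $U^0$ and $U^1$, satisfy*

$$\max\{M^0(N),M^1(N)\}\ge\tfrac18\exp\big(-2\sqrt{|E|N}\,\ln(N+1)\big).$$

**Proof.** Let $P^0_n,P^1_n$ be the two transition matrices, and put $t=e^{-1/\tau_n}$. They differ only in rows $x$ and $z$. There, corresponding nonzero off-diagonal entries have ratio $t^{\pm1}$. The diagonal entries have the form $1-at$ and $1-at^2$ with $a\in[0,1]$, and $1-at\le1-at^2\le2(1-at)$.

If $t\ge1/N$, put $\bar P^i_n=P^i_n$. Otherwise let $\bar P^0_n=\bar P^1_n$ be $q_n$ with $x$ and $z$ made absorbing. In both cases, entrywise,

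$$\bar P^i_n\le N\bar P^{1-i}_n,\qquad P^i_n\ge(1-1/N)\bar P^i_n.\tag{4}$$

Take independent random maps $f^i_n:E\to E$ with $P(f^i_n(u)=v)=\bar P^i_n(u,v)$. For a binary word $\omega$ of length $n$, let $Y^\omega=f_n^{\omega_n}\circ\dots\circ f_1^{\omega_1}(x)$. Put $k=\lfloor\sqrt{|E|N}\rfloor$. By (4) and $(1-1/N)^N\ge1/4$, words of length $N$ satisfy

$$\begin{aligned}P(Y^\omega\ne x)&\le4N^kM^0(N)&&\text{if $\omega$ has at most $k$ ones},\\ P(Y^\omega\ne z)&\le4N^kM^1(N)&&\text{if $\omega$ has at most $k$ zeros}.\end{aligned}\tag{5}$$

Fix a realization of the maps. Let $S_n$ be the set of $(i,j)\in\mathbb N^2$ such that $Y^\omega=Y^{\omega'}$ for two words of length $n$, the first with at most $i$ ones and the second with at most $j$ zeros. Then $S_0=\mathbb N^2$. Each $S_n$ is a union of at most $|E|$ upper quadrants, one per common endpoint, and so has at most $|E|$ minimal elements.

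If $(i,j)\in S_n$, appending the same letter to both words shows that $(i+1,j)$ and $(i,j+1)$ belong to $S_{n+1}$. Thus $S_{n+1}$ contains every non-minimal element of $S_n$, and

$$|\mathbb N^2\setminus S_N|\le|E|N<(k+1)^2.$$

Since $S_N$ is closed upwards, it contains $(k,k)$. As $x\ne z$, one of the events in (5) therefore occurs in every realization. There are at most $(N+1)^k$ words of each kind, so $1\le4(N+1)^{2k}\big(M^0(N)+M^1(N)\big)$. ∎

Some condition on $G$ is also necessary. Let $G$ be a path $v_0,\dots,v_d$ with $d\ge2$. Let $V^u$ be the energy equal to $u$ at $v_0$, to $2$ at $v_1$, and to $1$ elsewhere. The difficulty of $V^0$ is 1.

**Proposition 6.** *For each $N$, choose temperatures $\tau_n$ and proposal matrices $q_n$ that move only along the path and satisfy $q_n(v,v)\ge1/2$ for all $v$. If $M(N)\to0$ for every fixed energy $V^u$ with $1<u<2$, then $\limsup-\ln M(N)/\ln N\le1$ for $V^0$.*

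**Proof.** Start at $v_0$, and let $p^u_n=P(X_n=v_0)$ under $V^u$. The transition matrices are stochastically monotone, and only their first row depends on $u\in[0,2)$. Hence $p^0_n\ge p^u_n$. Decomposing at the last exit from $v_0$ gives

$$1-p^u_N=\sum_{n=1}^Na^u_n,\qquad a^u_n=p^u_{n-1}\,q_n(v_0,v_1)\,e^{-(2-u)/\tau_n}\,g_n.$$

Here $g_n$ is the probability of avoiding $v_0$ until time $N$ from $X_n=v_1$, which does not depend on $u$. With $\alpha=2/(2-u)$ we have $a^0_n\ge(a^u_n)^\alpha$, so Hölder's inequality gives

$$1-p^0_N\ge N^{1-\alpha}(1-p^u_N)^\alpha.$$

For $1<u<2$, the hypothesis implies $p_N^u\to0$. The exponent for $V^0$ is therefore at most $\alpha-1$, which tends to 1 as $u\downarrow1$. ∎

Censoring can only increase diagonal entries, so Proposition 6 shows that Theorem 2 does not extend to these paths.

## 6. Finite-time convergence without censoring

We finally improve (1) for the given scheme itself, on any connected graph. We replace (A0)–(A3) by (B1) and the following condition, which they also imply:

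- **(B2)** $q_\tau(x,y)^\tau-q_\tau(y,x)^\tau\to0$ as $\tau\to0$, for all $x\ne y$.

Normalize $U_{\inf}=0$, and write $\zeta_A$ for the hitting time of a set $A$.

**Proposition 7.** *Assume (B1) and (B2). As $\tau\to0$, the homogeneous chain with matrix $Q_\tau$ and its invariant law $\theta_\tau$ satisfy, for all $v\in E$,*

$$\theta_\tau(v)=e^{-(U(v)+o(1))/\tau},\qquad \mathbb E_v\,\zeta_{E_{\inf}(U)}\le e^{(D_UU(v)+o(1))/\tau}.$$

**Proof.** By (B1), $Q_\tau$ is irreducible for small $\tau$. Every sequence of temperatures tending to zero has a subsequence along which $-\tau\ln q_\tau(x,y)\to c(x,y)\in[0,+\infty]$ for all $x\ne y$. The function $c$ is symmetric and vanishes on $\Delta$. The rates $J(x,y)=c(x,y)+(U(y)-U(x))^+$ therefore satisfy

$$U(x)+J(x,y)=U(y)+J(y,x).$$

By the Markov chain tree formula (see Catoni, 1999), $-\tau\ln\theta_\tau\to V-\min V$ along the subsequence, where $V(x)$ is the least total rate of a spanning tree directed towards $x$. As in Robini and Reissman (2011), reversing the path from $y$ to $x$ in such a tree gives $V(y)\le V(x)+U(y)-U(x)$. Thus $V-U$ is constant, which proves the first estimate.

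Let $U(v)>0$ and $A=\{U<U(v)\}$. Let $\zeta_v^+$ be the first return time to $v$, and put $g(u)=P_u(\zeta_{\{v\}}<\zeta_A)$. Computing $\sum_u\theta_\tau(u)g(u)(g-Q_\tau g)(u)$ in two ways gives

$$\theta_\tau(v)P_v(\zeta_A<\zeta_v^+)=\tfrac12\sum_{u,u'}\theta_\tau(u)Q_\tau(u,u')\big(g(u)-g(u')\big)^2.$$

This identity needs only stationarity. Take a simple path from $v$ to a ground state within $\{U\le U(v)+h_U(v)\}$. The function $g$ changes by at least $1/|E|$ along one of its edges, so

$$P_v(\zeta_A<\zeta_v^+)\ge e^{-(h_U(v)+o(1))/\tau}.$$

An excursion from $v$ visits $u$ on average $\theta_\tau(u)/\theta_\tau(v)$ times. Hence $\mathbb E_v(\zeta_A\wedge\zeta_v^+)\le\theta_\tau(E\setminus A)/\theta_\tau(v)=e^{o(1)/\tau}$, and

$$\mathbb E_v\zeta_A=\frac{\mathbb E_v(\zeta_A\wedge\zeta_v^+)}{P_v(\zeta_A<\zeta_v^+)}\le e^{(D_UU(v)+o(1))/\tau}.$$

At most $|E|$ such descents lead to a ground state. ∎

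Following Cot and Catoni (1998), we let the number of temperature stages grow with the horizon. Use $\lambda^2$ stages of length $K=\lfloor N/\lambda^2\rfloor$, adding any remaining steps to the last. In stage $k$, take

$$\tau=\frac1{\rho_k\ln N},\qquad\rho_k=\frac{e^{k/\lambda}}{\lambda}.\tag{6}$$

**Theorem 4.** *Let $G$ be any connected graph, and assume (B1) and (B2). For every target energy and every continuation scheme for it, uncensored SC with the cooling (6) satisfies*

$$\liminf_{N\to\infty}-\frac{\ln M(N)}{\ln N}\ge\frac1{D_U},$$

*with the convention $1/0=+\infty$.*

**Proof.** Fix $0<a<1/D_U$. Let $k_0$ be the last index with $\rho_k\max U\le a$, and let $k_1$ be the first with $\rho_k\gamma\ge2(a+1)$. Both exist for large $N$. For $k_0\le k\le k_1$, the numbers $\rho_k$ lie in a fixed compact subset of $(0,\infty)$, and their increments tend to zero. By Proposition 7, the invariant law of stage $k$ satisfies, uniformly over this range,

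$$\theta_k(v)=N^{-\rho_kU(v)+o(1)},\qquad\text{and}\qquad\theta_{k-1}\le N^{o(1)}\theta_k\quad(k>k_0).$$

Stage $k$ contains $B=\lceil(\ln N)^2\rceil$ blocks of length $N^{1-o(1)}$. From a state in $Z_k=\{\rho_kU\le a\}$, the mean time to reach a ground state is at most $N^{aD_U+o(1)}$. A block started in $Z_k$ therefore visits a ground state with probability at least $1/2$. Started from $\theta_k$, the whole stage misses the ground states with probability at most

$$B\,\theta_k(E\setminus Z_k)+2^{-B}\le N^{-a+o(1)}.\tag{7}$$

Let $H_k$ be the event that the algorithm visits a ground state during stage $k$. Since $Z_{k_0}=E$, we have $P(H_{k_0}^c)\le2^{-B}$. Stationarity gives $Q_\tau^n(u,v)\le\theta_\tau(v)/\theta_\tau(u)$ for all $u,v,n$. Applying this at the first visit to a ground state in stage $k$, we get

$$P(H_k,\ X_{kK}=v)\le N^{o(1)}\theta_k(v).\tag{8}$$

By (7) and (8), $P(H_{k-1}\setminus H_k)\le N^{-a+o(1)}$ for $k_0<k\le k_1$. Summing over at most $\lambda^2$ stages and using (8) at $k_1$ shows that stage $k_1$ ends outside $E_{\inf}(U)$ with probability at most $N^{-a+o(1)}$.

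Each later step leaves $E_{\inf}(U)$ with probability at most $N^{-\rho_{k_1}\gamma/2}\le N^{-a-1}$. Hence $M(N)\le N^{-a+o(1)}$, and we let $a\uparrow1/D_U$. ∎

Theorem 4 asks nothing of the diagonal of $q_\tau$, and it allows extra moves whose probabilities obey no large deviation principle. Theorem 2 dispenses with (B2) as well. Neither theorem restricts the rate at which $U_\tau$ approaches $U$.

The bound (3) concerns the limit $N\to\infty$ for a fixed problem. Its proof enumerates certificates, so the horizons needed are very large, and we do not propose the construction as a practical optimizer. We also do not claim that (C) is necessary; the exact class of graphs on which (3) is attainable is left open.
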